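# Cutting-Plane Iterative Sketch for Constrained Least-Squares with a Near-Optimal Number of Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

We study least-squares over an arbitrary closed convex set that is accessed through Euclidean projections. The Gradient Projection Iterative Sketch (GPIS) of Tang, Golbabaee and Davies uses about $\kappa\log\kappa$ projections per pass over the data, where $\kappa$ is the condition number. Acceleration lowers this to about $\sqrt\kappa$. We give a sketched method that reduces the error by a constant factor per pass with $O(1+h+h\log\kappa)$ projections. Here $h$ is the number of Hessian eigenvalues with $\lambda_j\ge\mu j^2$, and $\mu$ is the quadratic growth constant. If $\lambda_j$ decays like $j^{-p}$, the count is $O(\kappa^{1/(p+2)})$. The method uses one sketch, and it converges once the sketch size exceeds the squared Gaussian width of the tangent cone. A lower bound for deterministic methods matches the projection count up to logarithmic factors.

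## 1. Introduction

A first order solver for a large constrained regression problem has two main costs. It reads the data matrix, and it projects onto the constraint set. For nuclear-norm or total-variation constraints, each projection is a substantial computation of its own.

Sketching addresses the first cost. The Classical Sketch and the Iterative Hessian Sketch (Pilanci & Wainwright, 2015; 2016) replace the problem by small sketched programs. Tang, Golbabaee and Davies (2017a) solve these programs by projected gradient steps. The number of passes is then independent of the conditioning, but the number of projections still depends on the largest eigenvalue of the Hessian.

Without constraints this dependence can be avoided. Conjugate gradients disposes of $j$ large eigenvalues at an additive cost of $j$ iterations (Axelsson & Lindskog, 1986). That argument uses polynomials in the Hessian, so it does not survive a nonlinear projection. We prove that the additive bound nevertheless holds, up to logarithmic factors, for every convex constraint.

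### 1.1. Main Contributions

- **A sketched solver with cuts.** The Cutting-Plane Iterative Sketch (CPIS) takes projected gradient steps on a sketch whose large singular values are clipped. A multiplier, chosen by a cutting-plane rule under the Gaussian measure, compensates for the clipping.

- **Linear convergence with fewer than $\sqrt\kappa$ projections.** Theorem 1 replaces the condition number by a quantity that depends on the whole spectrum. Theorem 3 gives the same saving within the main theorem of Tang et al. (2017a), with their outer-loop rate unchanged.

- **A cubic rate without strong convexity.** Theorem 2 reaches error $\epsilon$ with order $\epsilon^{-1/3}$ projections, in terms of the Frobenius norm of the sketch. Accelerated GPIS needs order $\epsilon^{-1/2}$, in terms of the spectral norm.

- **A lower bound.** Theorem 4 shows that the count is optimal up to logarithmic factors among deterministic methods, including those that know the entire data matrix.

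### 1.2. Background

Let $A\in\mathbb R^{n\times d}$, let $y\in\mathbb R^n$, and let $\mathcal K\subseteq\mathbb R^d$ be closed and convex, with projection $\mathcal P_{\mathcal K}$. We consider

$$\min_{x\in\mathcal K}\ f(x):=\tfrac12\|Ax-y\|^2 \tag{1}$$

and assume that the solution set $\mathcal X^\star$ is nonempty. Write $\Delta(x)=f(x)-\min_{\mathcal K}f$ and $\|v\|_A=\|Av\|$. For $x\in\mathcal K$ and $x^\star\in\mathcal X^\star$, expanding the quadratic and using optimality gives

$$\Delta(x)\ge\tfrac12\|x-x^\star\|_A^2,\qquad \langle\nabla f(x),x^\star-x\rangle=-\Delta(x)-\tfrac12\|x-x^\star\|_A^2. \tag{2}$$

For a matrix $B$, let $\lambda_1(B)\ge\lambda_2(B)\ge\cdots$ be the eigenvalues of $B^TB$, continued by zeros. Put $L=\lambda_1(A)$. We call $\mu$ a *growth constant* if

$$\Delta(x)\ge\tfrac\mu2\operatorname{dist}(x,\mathcal X^\star)^2\quad\text{for all }x\in\mathcal K, \tag{3}$$

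and we write $\kappa=L/\mu$. By (2), both $\lambda_d(A)$ and the smallest eigenvalue restricted to the tangent cone are growth constants.

Given $S^t\in\mathbb R^{m\times n}$, the Iterative Hessian Sketch minimizes

$$f_t(x)=\langle\nabla f(x^t),x\rangle+\tfrac1{2m}\|S^tA(x-x^t)\|^2 \tag{4}$$

over $\mathcal K$. GPIS applies projected gradient descent to (4). Theorem 1 of Tang et al. (2017a) takes $\mu=\lambda_d(A)>0$. For Gaussian sketches with $m$ a large multiple of $d$, it needs order $\kappa\log\kappa$ projections per outer iteration. Their accelerated variant has squared error of order $L/k^2$ after $k$ inner steps.

Tang et al. (2017b) allow $m<d$ for the Classical Sketch, with order $\kappa(1+d/m)$ projections per constant-factor reduction. They build on the isotropic analysis of Oymak, Recht and Soltanolkotabi (2018). Wang and Xu (2018) reuse a single subspace embedding, but they project in the preconditioned metric, which is itself a program of the form (4).

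Three general techniques need fewer Euclidean projections than GPIS. The first is restarted acceleration (Beck & Teboulle, 2009; Necoara et al., 2019). The second is a cutting-plane method in $\mathbb R^d$. The third preconditions by a multiple of the identity plus a rank-$j$ matrix. Each preconditioned projection is then a $j$-dimensional problem (Becker et al., 2019). Solving it by cutting planes, in the nested manner of Gladin et al. (2021) and Xu (2022), multiplies the two costs.

The table gives projections per constant-factor reduction, without logarithmic factors.

| Method | General bound | $\lambda_j=L/j^2$, $\mu=\lambda_d$ |
|---|---|---|
| GPIS | $\kappa$ | $\kappa$ |
| Acceleration | $\sqrt\kappa$ | $\kappa^{1/2}$ |
| Cutting planes | $d$ | $\kappa^{1/2}$ |
| Nested low-rank preconditioning | $\min_{j\ge1} j\,(1+\sqrt{\lambda_j/\mu})$ | $\kappa^{1/2}$ |
| **CPIS** | $\min_{j\ge1}(j+\sqrt{\lambda_j/\mu})$ | $\kappa^{1/4}$ |

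For unconstrained problems, the additive bound is optimal in matrix-vector products (Dereziński et al., 2026), and a cube-root bound in terms of the trace appears in Liu et al. (2023). We know of no earlier bound of either kind for projections onto a general convex set.

Several ingredients of CPIS are classical. Cutting at a centroid is due to Levin (1965) and Newman (1965), and centroids of log-concave posteriors were studied in learning theory by Gilad-Bachrach et al. (2004). Level tests and null steps come from bundle methods (Lemaréchal et al., 1995). Primal points are recovered from dual cuts in Nemirovski et al. (2010). The new step is the analysis in Lemmas 1 and 2, which makes the numbers of cuts and gradient steps add.

## 2. Cutting-Plane Iterative Sketch

### 2.1. The Proposed Algorithms

Let $B\in\mathbb R^{m\times d}$ be a sketch of $A$, computed once. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^m$.

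Suppose $\Omega\subseteq\mathbb R^m$ is convex and $\gamma(\Omega)>0$. We call $w$ a *central point* of $\Omega$ if every closed halfspace $H$ containing $w$ satisfies $\gamma(\Omega\cap H)\ge\gamma(\Omega)/4$. The mean of $\gamma$ conditioned on $\Omega$ is always central (Fact 1 below).

The inner loop receives the current point $c$, its gradient $g$, a bound $E\ge\Delta(c)$, a starting point $z$, a curvature parameter $\nu>0$ and an integer $k\ge1$. Let $\bar B$ be $B$ with every singular value above $k\sqrt\nu$ lowered to $k\sqrt\nu$. Set $s=\sqrt{E/(32k)}$, and for a multiplier $w\in\mathbb R^m$ define

$$\phi_w(x)=\langle g,x-c\rangle+s\langle w,B(x-c)\rangle+\frac1{4k}\|\bar B(x-c)\|^2. \tag{5}$$

The loop searches for $x\in\mathcal K$ with

$$\langle g,x-c\rangle+\sqrt{E/32}\,\|B(x-c)\|\le-E/8. \tag{6}$$

**Algorithm 1: inner loop $\mathcal I(c,g,E,z,\nu,k)$**

Set $\eta=2/(\nu k)$, $V=\emptyset$ and $\Omega=\mathbb R^m$. Repeat:

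1. Choose a central point $w$ of $\Omega$, and compute $v=\mathcal P_{\mathcal K}(z-\eta\nabla\phi_w(z))$.
2. If $\phi_w(v)>-E/4$, make a *move*: set $z\leftarrow v$. If this is the $4k$-th move, return SMALL.
3. Otherwise make a *cut*: add $v$ to $V$ and set $\Omega\leftarrow\{w'\in\Omega:\phi_{w'}(v)>-E/4\}$. If some $x\in\operatorname{conv}V$ satisfies (6), return $x$.

**Algorithm 2: CPIS**

The input is $x^0\in\mathcal K$, a bound $E_0\ge\Delta(x^0)$ such as $f(x^0)$, and a tolerance $\epsilon>0$. It also includes either a growth constant $\mu>0$ or a radius $R>0$ with $R\ge\operatorname{dist}(x^0,\mathcal X^\star)$. For $t=0,1,\dots$, while $E_t>\epsilon$:

1. Set $(z,\nu)=(x^t,\mu)$ if $\mu$ is given, and $(z,\nu)=(x^0,2E_t/R^2)$ otherwise.
2. Run $\mathcal I(x^t,\nabla f(x^t),E_t,z,\nu,k_B(\nu))$, with $k_B$ as in Definition 2.
3. If it returns SMALL, set $x^{t+1}=x^t$ and $E_{t+1}=E_t/2$.
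4. If it returns $x$, let $x^{t+1}$ minimize $f$ on the segment $[x^t,x]$, and set $E_{t+1}=E_t-f(x^t)+f(x^{t+1})$.

The inner loop never reads $A$. Once the initial residual is known, an outer iteration uses at most one product with $A$ and one with $A^T$. We call this pair a *pass*.

## 3. Convergence Analysis

### 3.1. General Theory

**Definition 1.** For $\chi\ge1$, the matrix $B$ is a *$\chi$-sketch* if, for all $x\in\mathcal K$ and $x^\star\in\mathcal X^\star$,

$$\|B(x-x^\star)\|^2\le\|A(x-x^\star)\|^2\le\chi\|B(x-x^\star)\|^2. \tag{7}$$

Only feasible directions at a solution appear in (7), so $B$ may have fewer than $d$ rows. The matrix $A$ itself is a $1$-sketch.

**Definition 2.** Write $\log_+t=\log\max\{t,1\}$. For $\Lambda,\nu>0$, define

$$D_B(\Lambda)=\sum_j\log_+\frac{\lambda_j(B)}\Lambda,\qquad k_B(\nu)=\min\{k\in\{1,2,\dots\}:D_B(\nu k^2)\le k\},$$

$$h_B(\nu)=\#\{j\ge1:\lambda_j(B)\ge\nu j^2\}.$$

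**Theorem 1** (Linear convergence of CPIS when $\mu>0$). *Let $B$ be a $\chi$-sketch, and run CPIS with a growth constant $\mu>0$. Each outer iteration uses at most one pass and at most $9k_B(\mu)$ projections. After $N$ outer iterations,*

$$\tfrac12\|x^N-x^\star\|_A^2\le\Delta(x^N)\le E_N\le\Big(1-\frac1{1024\chi}\Big)^NE_0. \tag{8}$$

The next proposition compares $k_B$ with familiar quantities.

**Proposition 1.** *Let $\kappa_B=\lambda_1(B)/\nu$.*

*(a) For every $\Lambda>0$, $k_B(\nu)\le1+\max\{D_B(\Lambda),\sqrt{\Lambda/\nu}\}$. In particular,*

$$k_B(\nu)\le1+\min\big\{\sqrt{\kappa_B},\ (\|B\|_F^2/\nu)^{1/3}\big\}.$$

*(b) $k_B(\nu)\le1+h_B(\nu)\max\{1,\log_+\kappa_B\}$, and $h_B(\nu)\le\operatorname{rank}B$.*

*(c) If $\lambda_j(B)\le Lj^{-p}$ for all $j$, where $p>0$, then $k_B(\nu)\le1+\max\{1,p\}(L/\nu)^{1/(p+2)}$.*

Thus the count never exceeds the accelerated count $\sqrt{\kappa_B}$ in order. Any polynomial decay of the spectrum lowers its exponent.

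**Theorem 2** (Convergence of CPIS when $\mu\ge0$). *Let $B$ be a $\chi$-sketch, and run CPIS with a radius $R$ and $\epsilon<E_0$. It stops after $N\le\lceil1024\chi\log(E_0/\epsilon)\rceil$ outer iterations, with $\Delta(x^N)\le\epsilon$. For every $\Lambda>0$, the total number of projections is at most an absolute constant times*

$$N+\min\Big\{ND_B(\Lambda)+\chi R\sqrt{\Lambda/\epsilon},\ \ \chi\big(\|B\|_F^2R^2/\epsilon\big)^{1/3}\Big\}.$$

CPIS can also replace the inner loop of GPIS. As in Tang et al. (2017a), let $f_0$ be the Classical Sketch objective $\|S^0(Ax-y)\|^2$, and let $x^t_\star$ minimize $f_t$ over $\mathcal K$. Let $\sigma_t$ be the ratio of the largest to the smallest value of $\|S^tv\|^2$ over unit vectors $v$ in the range of $A$.

**Theorem 3** (GPIS with fewer projections). *Let $\mu=\lambda_d(A)>0$, $\sigma_t<\infty$ and $\vartheta\in(0,1)$. Starting from $x^t$, one projected gradient step on $f_t$ followed by CPIS on $f_t$ gives a point $x^{t+1}\in\mathcal K$ with*

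$$\|x^{t+1}-x^t_\star\|_A\le\vartheta\|x^t-x^t_\star\|_A.$$

*It needs no access to $A$ once $f_t$ is formed, and it uses $O\big(\sqrt{\sigma_t}\,k_A(\mu)\log(2\sigma_t\kappa/\vartheta)\big)$ projections. In particular, if the exact step satisfies $\|x^t_\star-x^\star\|_A\le\rho_t\|x^t-x^\star\|_A$, then*

$$\|x^{t+1}-x^\star\|_A\le\big(\rho_t+\vartheta(1+\rho_t)\big)\|x^t-x^\star\|_A.$$

Theorem 1 of Tang et al. (2017a) obtains the same conclusion with $O(\sigma_t\kappa\log(2\kappa/\vartheta))$ projections.

### 3.2. Explicit Bounds for Gaussian Sketches

**Definition 3.** Let $\mathcal C$ be the closed cone generated by $\mathcal K-x^\star$ for some $x^\star\in\mathcal X^\star$. The Gaussian width of the transformed cone is

$$\mathcal W=\mathbb E\sup_{v\in A\mathcal C\cap\mathbb S^{n-1}}\langle\xi,v\rangle,\qquad\xi\sim N(0,I_n).$$

Let $b_m$ be the mean length of a standard Gaussian vector in $\mathbb R^m$. It satisfies $\sqrt{m-1}\le b_m\le\sqrt m$.

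**Proposition 2.** *Let $S\in\mathbb R^{m\times n}$ have independent standard normal entries. Suppose $\theta>0$ and $b_m>\mathcal W+\theta$, and put $B=SA/(2\sqrt m)$. Fix $\mu>0$, and let*

$$k=k_A(\mu),\qquad d_e=\sum_j\min\Big\{1,\frac{\lambda_j(A)}{\mu k^2}\Big\}\le d.$$

*With probability at least $1-5e^{-\theta^2/2}$, the matrix $B$ is a $\chi$-sketch with $\chi=4m/(b_m-\mathcal W-\theta)^2$, it satisfies $\|B\|_F\le\|A\|_F$, and*

$$k_B(\mu)\le1+\min\left\{k\Big(1+\tfrac12\sqrt{d_e/m}\Big)+\frac{\theta^2}2,\ \ \Big(\frac{\|A\|_F^2}\mu\Big)^{1/3},\ \ m\big(1+\log_+(d\kappa)\big)\right\}.$$

Fix $\theta$ and $\delta>0$. Any $m\ge(1+\delta)(\mathcal W+\theta)^2+1$ gives $\chi=O_\delta(1)$, so $O_\delta(\log(E_0/\epsilon))$ passes suffice. At the smallest such $m$, each pass uses $\tilde O(1+\mathcal W^2)$ projections. If also $m\ge d_e$, which still allows $m=O(d)$, each pass uses $O(k_A(\mu))$ projections. The better of these two choices gives a total of

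$$\tilde O\big(1+\min\{h_A(\mu),\mathcal W^2\}\big) \tag{9}$$

projections, where $\tilde O$ hides logarithms of $d$, $\kappa$ and $E_0/\epsilon$.

### 3.3. A Lower Bound

**Theorem 4.** *Let $\mu>0$ and $h=h_A(\mu)$. Suppose at least $h$ of the $d$ eigenvalues of $A^TA$ are at most $2\mu$. Let $r$ be an integer with $2\le r\le h/4$. There is a vector $y\ne0$ with the following property.*

*Take any deterministic algorithm that knows $A$, $y$ and $\mu$, and accesses $\mathcal K$ through at most $r-2$ projections. Then there is a subspace $\mathcal K$, satisfying (3) and $\mathcal W^2\le r$, on which the output $\hat x$ is infeasible or has $\Delta(\hat x)\ge f(0)/(2r)$.*

So (9) is optimal up to logarithmic factors for each such matrix $A$. The hypothesis holds whenever $d\ge2\operatorname{rank}A$. It also holds for $\lambda_j=Lj^{-p}$ with $\mu=\lambda_d$ and $d$ large, so the exponent $1/(p+2)$ in Proposition 1 cannot be lowered.

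## 4. Implementation of CPIS

The theorems count passes and projections in exact arithmetic, and they do not depend on this section. The remaining work has three parts.

- **Clipping.** One singular value decomposition of $B$ gives $k_B$ and $\bar B$. A gradient of $\phi_w$ then costs $O(md)$ operations, as in GPIS.

- **The stopping test.** Testing (6) on $\operatorname{conv}V$ is a second-order cone program in at most $5k$ weights.

- **Central points.** The set $\Omega$ is defined by fewer than $5k$ linear inequalities. Its Gaussian centroid lies in the span of their normals, so the computation takes place in dimension below $5k$. An approximate centroid suffices. A log-concave density on the line with unit variance is at most $1$, so any point within $1/10$ of the centroid in the covariance norm is central. Such a point can be found by averaging samples from a polynomial-time log-concave sampler (Bertsimas & Vempala, 2004; Lovász & Vempala, 2007).

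The method is therefore aimed at problems where projections dominate the cost. We have not optimized the constants and report no experiments.

## 5. Conclusions

One sketch and logarithmically many passes solve constrained least-squares with $\tilde O(1+\min\{h_A(\mu),\mathcal W^2\})$ projections, for every closed convex constraint. Large eigenvalues have an additive cost, as they do for conjugate gradients.

Three questions remain open. There is a logarithmic gap between the upper and lower bounds. The lower bound covers only deterministic methods. Finally, we do not know whether the factor $\sqrt{d_e/m}$ in Proposition 2 can be avoided when $m$ is close to $\mathcal W^2$.

## References

- Arjevani, Y. and Shamir, O. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
- Axelsson, O. and Lindskog, G. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.*, 1986.
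- Beck, A. and Teboulle, M. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2009.
- Becker, S., Fadili, J., and Ochs, P. On quasi-Newton forward-backward splitting: proximal calculus and convergence. *SIAM J. Optim.*, 2019.
- Bertsimas, D. and Vempala, S. Solving convex programs by random walks. *J. ACM*, 2004.
- Dereziński, M., Epperly, E. N., and Meyer, R. A. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
- Gilad-Bachrach, R., Navot, A., and Tishby, N. Bayes and Tukey meet at the center point. *COLT*, 2004.
- Gladin, E., Alkousa, M., and Gasnikov, A. Solving convex min-min problems with smoothness and strong convexity in one group of variables and low dimension in the other. *Autom. Remote Control*, 2021.
- Gordon, Y. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.
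- Halko, N., Martinsson, P.-G., and Tropp, J. A. Finding structure with randomness. *SIAM Review*, 2011.
- Lemaréchal, C., Nemirovskii, A., and Nesterov, Y. New variants of bundle methods. *Math. Program.*, 1995.
- Levin, A. Y. On an algorithm for the minimization of convex functions. *Soviet Math. Dokl.*, 1965.
- Liu, Y., Zhao, H., Xu, Y., Yue, P., and Fang, C. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv preprint, 2023.
- Lovász, L. and Vempala, S. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 2007.
- Necoara, I., Nesterov, Y., and Glineur, F. Linear convergence of first order methods for non-strongly convex optimization. *Math. Program.*, 2019.
- Nemirovski, A., Onn, S., and Rothblum, U. G. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.*, 2010.
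- Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Newman, D. J. Location of the maximum on unimodal surfaces. *J. ACM*, 1965.
- Oymak, S., Recht, B., and Soltanolkotabi, M. Sharp time–data tradeoffs for linear inverse problems. *IEEE Trans. Inf. Theory*, 2018.
- Pilanci, M. and Wainwright, M. J. Randomized sketches of convex programs with sharp guarantees. *IEEE Trans. Inf. Theory*, 2015.
- Pilanci, M. and Wainwright, M. J. Iterative Hessian sketch: fast and accurate solution approximation for constrained least-squares. *JMLR*, 2016.
- Šidák, Z. Rectangular confidence regions for the means of multivariate normal distributions. *JASA*, 1967.
- Tang, J., Golbabaee, M., and Davies, M. E. Gradient projection iterative sketch for large-scale constrained least-squares. *ICML*, 2017a. arXiv:1609.09419.
- Tang, J., Golbabaee, M., and Davies, M. E. Exploiting the structure via sketched gradient algorithms. arXiv:1705.05348, 2017b.
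- Wang, D. and Xu, J. Large scale constrained linear regression revisited: faster algorithms via preconditioning. *AAAI*, 2018.
- Xu, Y. First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems. *SIAM J. Optim.*, 2022.

## 6. Supplementary Materials

### 6.1. The proof for Theorem 1

We use two published inequalities.

**Fact 1** (Grünbaum's inequality for log-concave measures; Lovász & Vempala, 2007). Under a log-concave probability density, every closed halfspace containing the mean has probability at least $1/e$.

**Fact 2** (Šidák, 1967). If $(X_1,\dots,X_j)$ is a centered Gaussian vector and $t_i\ge0$, then $\mathbb P(|X_i|\le t_i\text{ for all }i)\ge\prod_i\mathbb P(|X_i|\le t_i)$.

We also use the standard inequality for one projected step. Let $\phi$ be a quadratic with Hessian $0\preceq Q\preceq I/\eta$, and let $v=\mathcal P_{\mathcal K}(z-\eta\nabla\phi(z))$. For every $x\in\mathcal K$,

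$$\phi(v)-\phi(x)\le\frac{\|z-x\|^2-\|v-x\|^2}{2\eta}-\tfrac12(z-x)^TQ(z-x). \tag{10}$$

To verify it, expand $\phi(v)$ and $\phi(x)$ around $z$ and use the projection inequality

$$2\eta\langle\nabla\phi(z),v-x\rangle\le2\langle z-v,v-x\rangle=\|z-x\|^2-\|v-x\|^2-\|v-z\|^2.$$

In Lemmas 1–3, $B$ is a $\chi$-sketch, $c\in\mathcal K$, $g=\nabla f(c)$, $E>0$ and $k=k_B(\nu)$.

**Lemma 1** (Few cuts). *Suppose Algorithm 1 has made $j$ cuts and no point of $\operatorname{conv}V$ satisfies (6). Then $j<5k$ and $\gamma(\Omega)\ge e^{-1.3k}$. Moreover, every central point $w$ of $\Omega$ satisfies $\|w\|^2\le4k$.*

*Proof.* The map $w'\mapsto\phi_{w'}(v)$ is affine. Each cut therefore removes a closed halfspace containing a central point, or the whole space. Hence

$$\gamma(\Omega)\le0.75^j. \tag{11}$$

We next prove the lower bound

$$\gamma(\Omega)\ge e^{-k}\,0.95^j. \tag{12}$$

This is clear for $j=0$. Otherwise write $V=\{v_1,\dots,v_j\}$ and $u_i=v_i-c$. Since $s\sqrt k=\sqrt{E/32}$, the failure of (6) means that

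$$\min_{x\in\operatorname{conv}V}\ \max_{\|w\|\le\sqrt k}\ \big\{\langle g,x-c\rangle+s\langle w,B(x-c)\rangle\big\}>-E/8.$$

By the minimax theorem, there is $w^\circ$ with $\|w^\circ\|^2\le k$ and

$$\langle g,u_i\rangle+s\langle w^\circ,Bu_i\rangle>-E/8\quad\text{for all }i.$$

Define the symmetric set

$$Z=\{\zeta\in\mathbb R^m:|\langle\zeta,Bu_i\rangle|\le2\|\bar Bu_i\|\text{ for all }i\}.$$

For $\zeta\in Z$ and every $i$,

$$\phi_{w^\circ+\zeta}(v_i)>-\frac E8-2s\|\bar Bu_i\|+\frac{\|\bar Bu_i\|^2}{4k}\ge-\frac E8-4ks^2=-\frac E4.$$

So $w^\circ+Z\subseteq\Omega$. By the symmetry of $Z$,

$$\gamma(\Omega)\ge e^{-\|w^\circ\|^2/2}\int_Z\cosh\langle w^\circ,\zeta\rangle\,d\gamma(\zeta)\ge e^{-k/2}\gamma(Z).$$

Let $\Sigma$ be obtained by applying $t\mapsto\min\{1,\nu k^2/t\}$ to $BB^T$, with value $1$ at $t=0$. Then

$$0\prec\Sigma\preceq I,\qquad\bar B=\Sigma^{1/2}B,\qquad\det\Sigma=e^{-D_B(\nu k^2)}\ge e^{-k}.$$

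Because $\Sigma^{-1}\succeq I$, the density of $\gamma$ is everywhere at least $(\det\Sigma)^{1/2}$ times that of $N(0,\Sigma)$.

Under $N(0,\Sigma)$, the variable $\langle\zeta,Bu_i\rangle$ has standard deviation $\|\bar Bu_i\|$. Each inequality defining $Z$ therefore holds with probability at least $0.95$. Fact 2 now gives $\gamma(Z)\ge e^{-k/2}\,0.95^j$, which proves (12).

Since $\log(0.95/0.75)>1/5$, inequalities (11) and (12) force $j<5k$. Since $0.95^5>e^{-0.3}$, (12) then gives $\gamma(\Omega)\ge e^{-1.3k}$.

Finally, let $w\ne0$ be central. The halfspace $\{\zeta:\langle\zeta,w\rangle\ge\|w\|^2\}$ contains $w$ and has Gaussian measure at most $\frac12e^{-\|w\|^2/2}$. Hence $\frac14e^{-1.3k}\le\frac12e^{-\|w\|^2/2}$, and so $\|w\|^2\le2.6k+2\log2\le4k$. ∎

In particular, $\Omega$ has positive measure whenever a central point is requested, so Algorithm 1 is well defined.

**Lemma 2** (Few moves). *Algorithm 1 stops after at most $9k$ projections. If its starting point satisfies $\frac\nu2\operatorname{dist}(z,\mathcal X^\star)^2\le E$ and it returns SMALL, then $\Delta(c)<E/2$.*

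*Proof.* There are at most $5k$ cuts by Lemma 1, and at most $4k$ moves by construction. Each uses one projection.

Suppose $\Delta(c)\ge E/2$. Let $x^\star$ be the solution nearest to the starting point, and put $a=\|x^\star-c\|_A$. By (7),

$$\|\bar B(x^\star-c)\|\le\|B(x^\star-c)\|\le a.$$

For every multiplier $w$ that the algorithm uses, (2) and Lemma 1 give

$$\phi_w(x^\star)\le-\Delta(c)-\frac{a^2}2+s\|w\|a+\frac{a^2}4\le-\Delta(c)+s^2\|w\|^2\le-\frac{3E}8.$$

At a move, therefore, $\phi_w(v)-\phi_w(x^\star)>E/8$. The Hessian of $\phi_w$ is $\bar B^T\bar B/(2k)\preceq(\nu k/2)I=I/\eta$. So (10) yields

$$\|v-x^\star\|^2<\|z-x^\star\|^2-\frac E{2\nu k}.$$

The same $x^\star$ serves for every multiplier, and cuts leave $z$ unchanged. Initially $\|z-x^\star\|^2\le2E/\nu$, so $4k$ moves would make this squared distance negative. Hence the algorithm does not return SMALL. ∎

**Lemma 3** (Progress). *If $\Delta(c)\le E$ and $x\in\mathcal K$ satisfies (6), then*

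$$\min_{[c,x]}f\le f(c)-\frac E{1024\chi}.$$

*Proof.* Put $u=x-c$ and $G=-\langle g,u\rangle$. By (6),

$$G\ge E/8,\qquad G\sqrt{32/E}\ge\|Bu\|+\sqrt{E/2}.$$

By (2) and (7), $\|B(c-x^\star)\|\le\|c-x^\star\|_A\le\sqrt{2E}$. Using (7) at $x$,

$$\|Au\|\le\sqrt\chi\,\|B(x-x^\star)\|+\sqrt{2E}\le\sqrt\chi\big(\|Bu\|+\sqrt{8E}\big)\le4\sqrt\chi\,G\sqrt{32/E}.$$

Thus $\|Au\|^2\le512\chi G^2/E$. Take $\beta=E/(512\chi G)$, which lies in $(0,1]$. Then

$$f(c)-f(c+\beta u)=\beta G-\tfrac12\beta^2\|Au\|^2\ge\frac E{1024\chi}.\qquad∎$$

*Proof of Theorem 1.* We show by induction that $x^t\in\mathcal K$ and $\Delta(x^t)\le E_t$. Given these, (3) supplies the distance hypothesis of Lemma 2.

If the inner loop returns SMALL, then $\Delta(x^{t+1})<E_t/2=E_{t+1}$.

Otherwise it returns a point of $\operatorname{conv}V\subseteq\mathcal K$. Then $\Delta$ and $E$ decrease by the same amount, which is at least $E_t/(1024\chi)$ by Lemma 3.

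In both cases the induction continues and $E_{t+1}\le(1-1/(1024\chi))E_t$. Together with (2), this proves (8). Lemma 2 gives the projection count. ∎

### 6.2. The proof for Proposition 1

(a) Let $k=\lceil\max\{D_B(\Lambda),\sqrt{\Lambda/\nu}\}\rceil$. Then $\nu k^2\ge\Lambda$, so $D_B(\nu k^2)\le D_B(\Lambda)\le k$.

For the two special cases we may assume $B\ne0$. The choice $\Lambda=\lambda_1(B)$ gives the first. For the second, use $D_B(\Lambda)\le\|B\|_F^2/\Lambda$ with $\Lambda=\nu^{1/3}\|B\|_F^{4/3}$.

(b) Write $h=h_B(\nu)$. The sequence $\lambda_j(B)/j^2$ is nonincreasing, so $\lambda_{h+1}(B)<\nu(h+1)^2$. Take $k=\max\{h+1,\lceil h\log_+\kappa_B\rceil\}$. At most $h$ terms of $D_B(\nu k^2)$ are nonzero, and each is at most $\log_+\kappa_B$. Hence $D_B(\nu k^2)\le k$. The rank bound is immediate.

(c) Put $J=(L/\nu)^{1/(p+2)}$ and $\Lambda=LJ^{-p}=\nu J^2$. Then

$$D_B(\Lambda)\le p\sum_{j\le J}\log(J/j)\le p\int_0^J\log(J/t)\,dt=pJ.$$

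Now apply (a). ∎

### 6.3. The proofs for Theorems 2 and 3

*Proof of Theorem 2.* With $z=x^0$ and $\nu_t=2E_t/R^2$, the distance hypothesis of Lemma 2 holds at every iteration. The induction in the proof of Theorem 1 applies unchanged. It gives $\Delta(x^t)\le E_t$ and $E_{t+1}\le qE_t$, where $q=1-1/(1024\chi)$. This proves the bound on $N$.

Since $E_{N-1}>\epsilon$, we have $E_t>\epsilon q^{-(N-1-t)}$ for $t<N$. Therefore

$$\sum_{t<N}E_t^{-1/2}=O(\chi\epsilon^{-1/2}),\qquad\sum_{t<N}E_t^{-1/3}=O(\chi\epsilon^{-1/3}).$$

Iteration $t$ uses at most $9k_B(\nu_t)$ projections. By Proposition 1(a),

$$k_B(\nu_t)\le1+\min\Big\{D_B(\Lambda)+R\sqrt{\Lambda/E_t},\ \big(\|B\|_F^2R^2/E_t\big)^{1/3}\Big\}.$$

Summing over $t$ completes the proof. ∎

*Proof of Theorem 3.* The matrix $B=S^tA$ has full column rank. After rescaling and adding a constant, $f_t$ equals $\frac12\|Bx-y'\|^2$ for some $y'$. This is an instance of (1) for which $B$ is a $1$-sketch.

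Put $L_t=\lambda_1(B)$ and $\mu_t=\lambda_d(B)$. By the Courant–Fischer theorem,

$$\lambda_j(B)/\mu_t\le\sigma_t\lambda_j(A)/\mu\quad\text{for all }j.$$

Hence $L_t/\mu_t\le\sigma_t\kappa$. Definition 2 also gives $k_B(\mu_t)\le\lceil\sqrt{\sigma_t}\rceil k_A(\mu)$.

Let $x'=\mathcal P_{\mathcal K}(x^t-\nabla f_t(x^t)/L_t)$ and $a=\|x^t-x^t_\star\|$. By (10),

$$f_t(x')-f_t(x^t_\star)\le L_t\|x'-x^t\|a-\frac{\mu_t}2a^2\le\frac{L_t^2\|x'-x^t\|^2}{2\mu_t}=:E_0.$$

If $E_0=0$, return $x'$. Otherwise, (10) also gives $\|x'-x^t_\star\|\le a$, so $E_0\le2L_t^2a^2/\mu_t$.

Run CPIS from $x'$ with growth constant $\mu_t$ and $\epsilon=\vartheta^2E_0/(4\sigma_t^2\kappa^3)$. Its output satisfies

$$\|x^{t+1}-x^t_\star\|_A^2\le\frac{2L\epsilon}{\mu_t}\le\vartheta^2\mu a^2\le\vartheta^2\|x^t-x^t_\star\|_A^2.$$

Theorem 1 gives the projection count. The last claim follows from the triangle inequality and $\|x^t-x^t_\star\|_A\le(1+\rho_t)\|x^t-x^\star\|_A$. ∎

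### 6.4. The proof for Proposition 2

Each of the next four inequalities fails with probability at most $e^{-\theta^2/2}$. The first two are Gordon's (1988) bounds, with $v$ ranging over $A\mathcal C\cap\mathbb S^{n-1}$:

$$\inf_v\|Sv\|\ge b_m-\mathcal W-\theta,\qquad\sup_v\|Sv\|\le b_m+\mathcal W+\theta. \tag{13}$$

The other two hold for any fixed matrix $M$. They follow from Proposition 10.1 of Halko et al. (2011) and Gaussian concentration:

$$\|SM\|_F\le\sqrt m\|M\|_F+\theta\|M\|,\qquad\|SM\|\le(\sqrt m+\theta)\|M\|+\|M\|_F. \tag{14}$$

*The sketch property.* By (2), $Ax^\star$ is the same for all solutions. So $A(x-x^\star)\in A\mathcal C$ for every $x\in\mathcal K$ and every $x^\star\in\mathcal X^\star$. Since $b_m+\mathcal W+\theta<2\sqrt m$, (13) implies (7) with the stated $\chi$.

*The second and third bounds on $k_B$.* Since $\theta<\sqrt m$, the first part of (14) with $M=A$ gives $\|B\|_F\le\|A\|_F$. In particular $\lambda_1(B)\le dL$. Both bounds now follow from Proposition 1, because $\operatorname{rank}B\le m$.

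*The first bound.* Put $\Lambda=\mu k^2$. Let $A_1$ and $A_2$ be obtained by applying $t\mapsto\sqrt{(t-\Lambda)_+}$ and $t\mapsto\sqrt{\min\{t,\Lambda\}}$ to $AA^T$. Set $B_i=SA_i/(2\sqrt m)$, so that

$$BB^T=B_1B_1^T+B_2B_2^T.$$

We have $\|A_2\|^2\le\Lambda$ and $\|A_2\|_F^2=\Lambda d_e$. The second part of (14) therefore gives

$$\|B_2\|^2\le\Lambda':=\Lambda\Big(1+\tfrac12\sqrt{d_e/m}\Big)^2.$$

By Weyl's inequality, $\lambda_j(B)\le\Lambda'+\lambda_j(B_1)$. Since $\Lambda'\ge\Lambda$,

$$D_B(\Lambda')\le\log\det(I+B_1^TB_1/\Lambda).$$

To bound the mean of this determinant, take $A_1$ diagonal by rotation invariance and expand in principal minors. An $i\times i$ principal minor of $S^TS$ has mean $m(m-1)\cdots(m-i+1)\le m^i$. Therefore

$$\mathbb E\det(I+B_1^TB_1/\Lambda)\le\det(I+A_1^2/\Lambda)=e^{D_A(\Lambda)}\le e^k.$$

By Markov's inequality, the log-determinant exceeds $k+\theta^2/2$ with probability at most $e^{-\theta^2/2}$. Outside this event, Proposition 1(a) with $\Lambda'$ gives the first bound. A union bound over the five events completes the proof. ∎

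### 6.5. The proof for Theorem 4

We use a resisting oracle (Nemirovski & Yudin, 1983). The usual chain is split between the objective and the constraint, much as Arjevani and Shamir (2015) split it between two machines.

*The instance.* Let $U_1$ be the span of the top $h$ eigenvectors of $A^TA$, and let $U_2$ be the span of the bottom $h$. Put $\Lambda=\lambda_h(A)$, so that $\Lambda\ge\mu h^2\ge16\mu r^2$. The eigenvalues are at least $\Lambda$ on $U_1$ and at most $2\mu$ on $U_2$. In particular, the two invariant subspaces are orthogonal.

Let $p_1$ be the $h$-th unit eigenvector, and set $y=Ap_1$. Then $f(0)=\Lambda/2$.

Take orthonormal vectors $p_1,\dots,p_r\in U_1$ and $q_1,\dots,q_r\in U_2$, to be chosen below. With $p_{r+1}=q_{r+1}=0$, define

$$a_i=p_i+q_i-p_{i+1}+q_{i+1},\qquad\mathcal K=\operatorname{span}\{a_1,\dots,a_r\}.$$

The vectors $a_i$ are mutually orthogonal and satisfy $\|a_i\|^2\le4$. Since $\dim\mathcal K=r$, we have $\mathcal W^2\le r$. For $x=\sum_i\alpha_ia_i$, with $\alpha_0=0$,

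$$x=\sum_{i=1}^r(\alpha_i-\alpha_{i-1})p_i+\sum_{i=1}^r(\alpha_i+\alpha_{i-1})q_i.$$

*Growth.* By the Cauchy–Schwarz inequality, $\sum_i\alpha_i^2\le r^2\sum_i(\alpha_i-\alpha_{i-1})^2$. So every $x\in\mathcal K$ satisfies

$$\|Ax\|^2\ge\Lambda\sum_i(\alpha_i-\alpha_{i-1})^2\ge\frac\Lambda{4r^2}\|x\|^2\ge\mu\|x\|^2.$$

Together with (2), this proves (3).

*The gap.* If $\alpha_1=\dots=\alpha_r=1$, then $x-p_1$ lies in $U_2$ and has squared norm at most $4r$. Hence

$$\min_{\mathcal K}f\le4\mu r\le\frac\Lambda{4r}.$$

If instead $\alpha_r=0$, the coordinates of $x-p_1$ along $p_1,\dots,p_r$ sum to $-1$. Their squares then sum to at least $1/r$, so $f(x)\ge\Lambda/(2r)$. Thus

$$x\in\mathcal K,\quad x\perp a_r\quad\Longrightarrow\quad\Delta(x)\ge\frac\Lambda{4r}=\frac{f(0)}{2r}. \tag{15}$$

*The oracle.* We may assume that the algorithm makes exactly $r-2$ queries $z_1,\dots,z_{r-2}$. Call its output $z_{r-1}=\hat x$. Fix $q_1$ in advance.

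After seeing $z_i$, choose unit vectors $p_{i+1}\in U_1$ and $q_{i+1}\in U_2$ orthogonal to $z_1,\dots,z_i$ and to all earlier $p$'s and $q$'s. This is possible because $2i<h$.

With these choices, $z_i$ is orthogonal to $a_j$ for every $j>i$. Hence $\mathcal P_{\mathcal K}(z_i)$ equals the projection of $z_i$ onto $\operatorname{span}\{a_1,\dots,a_i\}$, and these vectors are already fixed. The oracle returns this point, so all its answers agree with the final $\mathcal K$.

Finally, $\hat x\perp a_r$. Either $\hat x\notin\mathcal K$, or (15) applies. ∎
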